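\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}

\title{Doubly exponential stabilization of a nonlinear kinetic Fokker-Planck equation on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The kinetic flocking equation of Duan, Fornasier and Toscani is considered on the torus, with a smooth positive communication rate. The control is an open loop force field which depends on time and position, but not on velocity. In the linearized equation the temperature relaxes like $e^{-2t}$, whatever the control. For the nonlinear equation it is shown that, for every $\gamma<2$, every probability density in the canonical weighted $L^2$ space can be driven to the Maxwellian at the rate $\exp(-e^{\gamma t})$, by a bounded force which decays at the same rate. The threshold $2$ is sharp. If the initial velocity tails are lighter or heavier than those of the Maxwellian by a Gaussian factor, then no bounded force achieves any $\gamma>2$. The construction first cools the flock slightly and then uses plasma echoes as a velocity dependent heat source. An application to an infinite-horizon optimal control problem is given.
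\end{abstract}

{\bf Keywords:} nonlinear kinetic Fokker-Planck, rapid stabilization, bilinear control, plasma echo \\

{\bf MSC codes:} 35Q83, 35Q84, 49J20, 93C20, 93D20

\section{Introduction}\label{sec:intro}

We ask how fast an external force can bring a noisy flock to equilibrium. The flock is a probability density $f(t,x,v)$ on $\T^d\times\R^d$, where $d\ge1$ and $\T^d=(\R/2\pi\Z)^d$ carries the normalized Lebesgue measure. It solves
\begin{equation}\label{eq:kfp}
\begin{aligned}
\partial_tf+v\cdot\nabla_xf+(U*\rho_{vf}+F)\cdot\nabla_vf&=(U*\rho_f)\,\nabla_v\cdot(\nabla_vf+vf),\\
f(0,x,v)&=f_0(x,v),
\end{aligned}
\end{equation}
with $\rho_f=\int f\dd v$ and $\rho_{vf}=\int vf\dd v$. The control $F(t,x)\in\R^d$ acts in the same way on all agents at a given position, irrespective of their velocity. For $F\equiv0$ this is the model of \cite{DuaFT10}, in which agents align by the Cucker-Smale rule \cite{CucS07} and are subject to a noise whose strength is the local density. Throughout, the communication rate is assumed to satisfy
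\begin{equation}\label{eq:U}
U\in C^\infty(\T^d),\qquad U>0,\qquad \int_{\T^d}U\dd x=1 .
\end{equation}
The target is the Maxwellian $\mu(v)=(2\pi)^{-d/2}e^{-|v|^2/2}$.

Without control, small perturbations of $\mu$ decay algebraically on the whole space \cite{DuaFT10}, and large solutions on the torus relax exponentially to a Maxwellian \cite{Shv24}. Accelerating such a relaxation by control was studied for the overdamped Fokker-Planck equation in \cite{BreKP18}, for the linear kinetic equation in \cite{BreK23}, and for McKean-Vlasov equations in \cite{KalMP26}. These works rest on linearization and concern exponential rates. Breiten and Kunisch \cite{BreK25} introduced \eqref{eq:kfp} on the whole space with $F=-u(t)\alpha(x)$. They obtained optimal controls on a finite horizon for small data and left the infinite-horizon problem and feedback design open. Kinetic flocking models with velocity dependent controls are treated in \cite{PicRT15,EldHNCH26}. Forces which depend on time and position only yield approximate controllability of Liouville equations among rearrangements of the datum \cite{KazPS25}, and finite time transitions between Gaussian states in harmonic traps \cite{ChuCGT18}.

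For \eqref{eq:kfp}, methods based on linearization meet a barrier. In the equation linearized at $\mu$, the excess temperature $\iint(|v|^2-d)f\dd x\dd v$ is a multiple of $e^{-2t}$ and does not depend on $F$. This distinguishes our problem from the closest earlier result that we know of, due to Alabau-Boussouira, Cannarsa and Urbani \cite{AlaCU21}. They obtain local doubly exponential stabilization of bilinear parabolic equations whose linearization is null controllable.

We show that the nonlinear equation can be stabilized far beyond this barrier, and we identify the actual limit. Write $f=\mu+\mu y$ and let $\|\cdot\|$ be the norm of $L^2(\mu\dd x\dd v)$. According to Theorem \ref{thm:stab}, for all $\gamma<2$ and $\kappa<\frac12$ and every probability density $f_0$ with $\|y_0\|<\infty$ there is a control such that
\begin{equation}\label{eq:main}
\|y(t)\|+\|F(t)\|_{L^\infty}\le C\,\|y_0\|^{\kappa}\exp(-e^{\gamma t}),\qquad t\ge0,
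\end{equation}
with $C$ uniform on bounded sets of data. This control is of open loop type and is not confined to a fixed finite family of shape functions. Both thresholds are sharp. By Theorem \ref{thm:limit}, no bounded control achieves $\gamma>2$, even in $L^1$, if the tails of $f_0$ differ from those of $\mu$ by a Gaussian factor. By Proposition \ref{prop:temp}, an exponent $\kappa>\frac12$ is incompatible with every exponential rate larger than $2$. The endpoints $\gamma=2$ and $\kappa=\frac12$ are not decided here.

The proof of \eqref{eq:main} combines three effects. First, two short pulses with a fine spatial structure interact to produce a slowly varying perturbation whose dependence on $v$ can be prescribed. This is the plasma echo of \cite{GouOM67}, known as the main obstacle to nonlinear Landau damping \cite{MouV11}. Here it serves as an actuator. Secondly, the pulses inevitably heat the flock. We therefore cool it once and keep it slightly too cold at the start of every step, so that each step spends only a part of the remaining margin. Thirdly, the echo corrects only a bounded range of velocities, which friction enlarges by the factor $e^t$ in time $t$. The Maxwellian mass outside this range accounts for the rate. The use of second order terms to recover directions lost by linearization follows \cite{CorC04,CorRX17}. The alternation of control and free dissipation goes back to \cite{LebR95}, and the cold margin plays the role of a short map in Nash's iteration \cite{Nas54}.

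Section \ref{sec:lin} collects estimates for linear equations in a scale of Gaussian weights. Section \ref{sec:nonlin} contains well-posedness and a second order expansion for the nonlinear equation. The control is constructed in section \ref{sec:stab}, and the thresholds are shown to be sharp in section \ref{sec:limit}. Section \ref{sec:ocp} treats an infinite-horizon optimal control problem. Three technical proofs are deferred to the appendix.

\paragraph{A perturbed version of \eqref{eq:kfp}.}
We use the variable $y$ of \cite{BreK25} and the operators
\[
\nabla_v^*=v-\nabla_v,\qquad R_0=\nabla_v^*\cdot\nabla_v=-\Delta_v+v\cdot\nabla_v,\qquad A=-R_0-v\cdot\nabla_x .
\]
With $j=\rho_{vf}=\rho_{\mu vy}$, equation \eqref{eq:kfp} becomes
\begin{equation}\label{eq:y}
\begin{gathered}
\partial_ty+v\cdot\nabla_xy+aR_0y=G\cdot\nabla_v^*y+G\cdot v,\qquad y(0)=y_0,\\
a=1+U*\rho_{\mu y},\qquad G=F+U*j .
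\end{gathered}
\end{equation}
In section \ref{sec:stab} we prescribe the total force $G$ and recover $F=G-U*j$ afterwards. If $U\equiv1$, then $a\equiv1$, so that the classical kinetic Fokker-Planck equation with force $G$ is included.

\paragraph{Notation.}
For $0\le\beta\le1$ let $\mu_\beta=(2\pi)^{-d/2}e^{-\beta|v|^2/2}$ and
\begin{gather*}
Y_\beta=L^2(\mu_\beta\dd x\dd v),\qquad V_\beta=\{y\in Y_\beta \mid \nabla_vy\in Y_\beta^d\},\\
\cX_\beta=C([0,T];Y_\beta)\cap L^2(0,T;V_\beta).
\end{gather*}
The norms of $Y_\beta$ and $\cX_\beta$ are $\|\cdot\|_\beta$ and $\tn{\cdot}_\beta$. They become stronger as $\beta$ decreases. The dual $V_\beta'$ is taken with $Y_\beta$ as pivot space. For $\beta=1$ the index is dropped, and $\langle\cdot,\cdot\rangle$ is the inner product of $Y$. We say that $y$ has mean zero if $\langle y,1\rangle=0$. Probability densities correspond to
\[
\cP=\{y\in Y\mid 1+y\ge0,\ \langle y,1\rangle=0\}.
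\]
The temperature mode is $q=|v|^2-d=\nabla_v^*\cdot v$. It has mean zero and satisfies $R_0q=2q$. By $C_b^l$ we denote the functions with bounded continuous derivatives up to order $l$, by $\mathbf e_1,\dots,\mathbf e_d$ the standard basis of $\R^d$, and by $\Pi_N$ the projection onto the spatial Fourier modes $|k|\ge N$.

\section{The linear equation}\label{sec:lin}

For $\beta\in(0,1]$ and fixed $x$, integration by parts gives
\begin{align}
\int yR_0y\,\mu_\beta\dd v&=\int\Big(|\nabla_vy|^2+\tfrac12(1-\beta)(\beta|v|^2-d)y^2\Big)\mu_\beta\dd v,\label{eq:form}\\
\int|\nabla_vy|^2\mu_\beta\dd v&\ge\int\Big(\tfrac14\beta^2|v|^2-\tfrac12\beta d\Big)y^2\mu_\beta\dd v,\label{eq:hardy}
\end{align}
where the second line follows by expanding $|\nabla_vy-\frac\beta2vy|^2\ge0$. Hence $v$, $\nabla_v$ and $\nabla_v^*$ are bounded from $V_\beta$ to $Y_\beta$ and from $Y_\beta$ to $V_\beta'$, and $R_0\in\mathcal L(V_\beta,V_\beta')$ satisfies a G\aa rding inequality. We consider
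\begin{equation}\label{eq:lin}
\partial_ty+v\cdot\nabla_xy+aR_0y=b\cdot\nabla_vy+(c\cdot v)y+g,\qquad y(0)=y_0,
\end{equation}
where $a,b,c$ are bounded functions of $(t,x)$ and $0<a_0\le a\le a_1$. The following result is of a classical type, cf.~\cite{Deg86}. Its proof is in the appendix.

\begin{lemma}\label{lem:lin}
Let $\beta\in(0,1]$, $y_0\in Y_\beta$ and $g\in L^2(0,T;V_\beta')$. Then \eqref{eq:lin} has a unique solution in $L^2(0,T;V_\beta)$. It belongs to $\cX_\beta$ and
\[
\tn{y}_\beta\le C\big(\|y_0\|_\beta+\|g\|_{L^2(0,T;V_\beta')}\big),
\]
where $C$ depends only on $d,\beta,T,a_0,a_1$ and on a bound for $b,c$ in $L^2(0,T;L^\infty)$. If $y_0\ge0$ and $g\ge0$, then $y\ge0$.
\end{lemma}

Let $v_t$ be the Ornstein-Uhlenbeck process with generator $-R_0$, started at $v$. Then
\begin{equation}\label{eq:prob}
(e^{tA}y)(x,v)=\mathbb E\,y\Big(x-\int_0^tv_s\dd s,\ v_t\Big).
\end{equation}
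In particular,
\begin{equation}\label{eq:wave}
e^{tA}e^{ik\cdot x}=\exp\Big(-|k|^2\int_0^t(1-e^{-s})^2\dd s\Big)\,e^{ik\cdot(x-(1-e^{-t})v)} .
\end{equation}
Factorizations and norm formulas like those in the next lemma are known, see \cite{Ber21,GadM13}.

\begin{lemma}\label{lem:smooth}
Let $\beta\in(0,1]$ and $\varsigma(t)=t-2\tanh(t/2)$. The following assertions hold, locally uniformly in $t>0$.
\begin{enumerate}
\item[(i)] The operators $e^{tA}\partial_x^\alpha$, $e^{tA}\nabla_v^*$ and $e^{tA}A$ are bounded on $Y_\beta$, for every multi-index $\alpha$.
\item[(ii)] For every $l$, the operator $e^{tA}$ is bounded from $Y_0$ to $C_b^l$ and from $C_b^l$ to $C_b^l$.
\item[(iii)] $\|e^{tA}\Pi_N\|_{\mathcal L(Y)}\le e^{-N^2\varsigma(t)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\ell=\tanh(t/2)$. Conditionally on $v_t$, the vector $\int_0^tv_s\dd s$ is Gaussian with mean $\ell(v+v_t)$ and covariance $2\varsigma(t)I$. Thus \eqref{eq:prob} reads
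\[
e^{tA}=S\,e^{-tR_0}\,S\,e^{\varsigma(t)\Delta_x},\qquad (Sy)(x,v)=y(x-\ell v,v).
\]
The shear $S$ is an isometry of every $Y_\beta$, and $e^{-tR_0}$ is a contraction on $Y$. This gives (iii). The last factor commutes with the others and absorbs all $x$-derivatives. Moreover $Sv=vS$ and $S\nabla_v=(\nabla_v+\ell\nabla_x)S$. Since $e^{-tR_0}$ is the analytic semigroup of a form on $V_\beta$, it maps $V_\beta'$ to $Y_\beta$, and $e^{-tR_0}R_0$ is bounded on $Y_\beta$. This proves (i). Finally, $e^{-tR_0}$ is a Gaussian convolution in $v$ followed by a dilation, and $S$ preserves $C_b^l$. This proves (ii).
\end{proof}

We shall also need a crude version of the transfer of regularity from $v$ to $x$, cf.~\cite{Bou02}.

\begin{lemma}\label{lem:high}
Let $T=1$ and let $y\in\cX$ solve $\partial_ty+\lambda(t)\cdot\nabla_xy=Ay+g$ with $\lambda\in C([0,1];\R^d)$. Then, for $N\ge1$ and with $C$ independent of $\lambda$,
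\[
\|\Pi_Ny\|_{L^2(0,1;Y)}\le CN^{-1/4}\big(\tn{y}+\|g\|_{L^2(0,1;V')}\big).
\]
\end{lemma}

\begin{proof}
A time dependent translation in $x$ removes $\lambda$. Let $s=N^{-1/2}$, so that $N^2\varsigma(s)\ge cN^{1/2}$. For $t\ge s$, Lemmas \ref{lem:lin} and \ref{lem:smooth} yield
\[
\|\Pi_Ny(t)\|^2\le 2e^{-2cN^{1/2}}\tn{y}^2+C\int_{t-s}^t\|g\|_{V'}^2\dd t' .
\]
We integrate over $(s,1)$ and bound the integral over $(0,s)$ by $s\tn{y}^2$.
\end{proof}

The exponent $2$ enters the construction through the first part of the next lemma, which is a weighted $L^2$ counterpart of Nelson's hypercontractivity \cite{Nel73}.

\begin{lemma}\label{lem:tail}
\begin{enumerate}
\item[(i)] Let $0<\gamma<2$, $\frac\gamma2\le a\le2$, $b=c=0$ and $\beta=2/(1+e^{\gamma T})$. Then the solution of \eqref{eq:lin} satisfies
$\|y(T)\|_\beta\le C(\|y_0\|+\|g\|_{L^2(0,T;Y_\beta)})$.
\item[(ii)] Let $\beta\in(0,1]$, $K\ge1$, and let $r\in Y_\beta$ have mean zero. Then $r=r^\flat+w$, where both terms have mean zero and
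\[
\|r^\flat\|_0\le CK\|r\|_\beta,\qquad \|w\|\le CK^{1-1/\beta}\|r\|_\beta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By density we may assume $y_0\in Y_\beta$, so that $y\in\cX_\beta$. The function $\beta(t)=2/(1+e^{\gamma t})$ satisfies $\beta(0)=1$ and $-\dot\beta=\frac\gamma2(2\beta-\beta^2)$. By \eqref{eq:form} and \eqref{eq:hardy},
\[
\int yR_0y\,\mu_{\beta(t)}\dd v\ge\int\Big(\tfrac14\big(2\beta(t)-\beta(t)^2\big)|v|^2-\tfrac d2\Big)y^2\mu_{\beta(t)}\dd v .
\]
Multiplied by $a\ge\frac\gamma2$, the first term on the right absorbs the term $-\frac14\dot\beta|v|^2y^2$ which arises from differentiating the weight. Hence
$\frac12\frac{\mathrm d}{\mathrm dt}\|y\|_{\beta(t)}^2\le d\|y\|_{\beta(t)}^2+\|g\|_{\beta(t)}\|y\|_{\beta(t)}$, and Gronwall's inequality applies.

(ii) Split $r$ at the radius $|v|=R$ given by $e^{\beta R^2/4}=K$. The two parts satisfy the stated bounds with $C=1$. Their means are opposite and bounded by the norm of the outer part. We correct them by a multiple of the indicator function of $\{|v|\le1\}$.
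\end{proof}

\section{The nonlinear equation}\label{sec:nonlin}

For $y\in\cP$, assumption \eqref{eq:U} gives $0<\min U\le a\le\max U$, as well as $|a-1|+|U*j|\le C\|y\|$. The next proposition is proved in the appendix.

\begin{proposition}\label{prop:wp}
Let $y_0\in\cP$ and $T>0$, and let either $F$ or $G$ be prescribed in $L^\infty((0,T)\times\T^d)^d$. Then \eqref{eq:y} has a unique solution $y\in\cX$ with values in $\cP$. If $F$ is bounded on $(0,\infty)\times\T^d$, then $\iint|v|^4f\dd x\dd v\le Ce^{Ct}$. If $G\equiv0$, then $\|y(t)\|\le Ce^{-ct}\|y_0\|$, with $C,c>0$ depending only on $d$ and $U$.
\end{proposition}

We now expand the solution to second order. The leading part of the force is assumed to oscillate rapidly in space, so that its linear response has been dissipated by the final time.

\begin{proposition}\label{prop:exp}
Let $\beta\in(0,1]$, $T>0$, $l\in\mathbb N$ and $\varrho\in(0,1]$. Let $y_0=z_0+w_0\in\cP$, where $\|z_0\|_\beta\le\varrho^2$, $\|w_0\|\le\varrho^2$ and $w_0$ has mean zero. Let $G=G_1+G_2$, where $G_1=0$ for $t>\frac34T$ and, for all $t$,
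\[
\|G_1(t)\|_{L^\infty}\le\varrho,\qquad\|G_1(t)\|_{H^{-l}}\le\varrho^3,\qquad\|G_2(t)\|_{L^\infty}\le\varrho^2 .
\]
Define
\begin{align*}
z_1(t)&=\int_0^te^{(t-t')A}\big(G_1(t')\cdot v\big)\dd t',\\
z_2(t)&=e^{tA}z_0+\int_0^te^{(t-t')A}\nabla_v^*\cdot\big(G_2+G_1z_1\big)(t')\dd t' .
\end{align*}
Then $y(T)=z_2(T)+r+w$, where $\|r\|_\beta\le C\varrho^3$, $\|w\|\le C\|w_0\|$ and $w$ has mean zero. The constant depends only on $d,U,\beta,T,l$.
\end{proposition}

\begin{proof}
We regard $a$ and $G$ as given coefficients in \eqref{eq:y}. Let $w(t)$ solve this linear equation with datum $w_0$ and without the source $G\cdot v$, and put $z=y-w$. The mean of $w$ is conserved. By Lemma \ref{lem:lin}, $\tn{w}\le C\|w_0\|$ and $\tn{z}_\beta\le C\varrho$. In particular $|a-1|\le C\varrho$. Since
\[
(\partial_t-A)(z-z_1)=(1-a)R_0z+G\cdot\nabla_v^*z+G_2\cdot v,
\]
we obtain $\tn{z-z_1}_\beta\le C\varrho^2$. The semigroup commutes with $x$-derivatives and $U$ is smooth. Therefore the bound on $G_1$ in $H^{-l}$ gives $|U*\rho_{\mu z_1}|\le C\varrho^3$, and consequently $|a-1|\le C\varrho^2$. The right hand side of
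\[
(\partial_t-A)(z-z_1-z_2)=(1-a)R_0z+G_1\cdot\nabla_v^*(z-z_1)+G_2\cdot\nabla_v^*z
\]
is thus bounded by $C\varrho^3$ in $L^2(0,T;V_\beta')$, so that $\tn{z-z_1-z_2}_\beta\le C\varrho^3$. Finally $\|z_1(T)\|_\beta\le C\varrho^3$ by Lemma \ref{lem:smooth}(i), because $G_1$ vanishes for $t>\frac34T$.
\end{proof}

\section{A stabilizing control}\label{sec:stab}

This section is devoted to the main result.

\begin{theorem}\label{thm:stab}
Let \eqref{eq:U} hold and let $0<\gamma<2$, $0<\kappa<\frac12$ and $K_0>0$. There is a constant $C$ with the following property. For every $y_0\in\cP$ with $\|y_0\|\le K_0$ there exists $F\in L^\infty((0,\infty)\times\T^d)^d$ such that the solution of \eqref{eq:y} satisfies
\[
\|y(t)\|+\|F(t)\|_{L^\infty}\le C\,\|y_0\|^\kappa\exp(-e^{\gamma t})\qquad\text{for all }t\ge0 .
\]
\end{theorem}

It suffices to consider $\kappa>\frac25$. We fix such a $\kappa$ and set
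\[
\nu=\tfrac13\big(\tfrac12-\kappa\big),\qquad L=20/\nu .
\]
The iteration runs through states which are close to $-\delta q$ with $\delta>0$. The first proposition produces such a state by switching a fine periodic potential on and off. Its proof is in the appendix.

\begin{proposition}\label{prop:cool}
For every $\eta\in(0,1)$ there are $T_0,C>0$ with the following property. If $y_0\in\cP\setminus\{0\}$ is sufficiently small in $Y$, then there are a force $G$ on $[0,T_0]$ and a number $\delta$ such that
\[
\|G\|_{L^\infty}\le C\|y_0\|^\kappa,\qquad 0<\delta\le C\|y_0\|,\qquad\|y(T_0)+\delta q\|\le\delta\eta .
\]
\end{proposition}

The second proposition is the echo step. It reduces both the margin and the error, in an arbitrarily short time.

\begin{proposition}\label{prop:echo}
For $\beta,\tau\in(0,1]$ there are $\eta_0,C>0$ with the following property. Let $0<\eta\le\eta_0$ and $0<\delta\le\eta^L$. Let $y_0=-\delta_*q+r_0+w_0\in\cP$, where $r_0$ and $w_0$ have mean zero and
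\[
\delta\eta^{1/4}\le\delta_*\le\delta,\qquad\|r_0\|_0\le\delta\eta^{1/2},\qquad\|w_0\|\le\delta .
\]
Then there is a force $G$ on $[0,\tau]$ with $\|G\|_{L^\infty}\le2\delta^\kappa$ such that
\[
y(\tau)=-\delta\eta\,q+r+w,\qquad\|r\|_\beta\le C\delta\eta^3,\qquad\|w\|\le C\|w_0\|,
\]
where $r$ and $w$ have mean zero.
\end{proposition}

The third proposition combines one period of free evolution with finitely many echo steps.

\begin{proposition}\label{prop:cycle}
For $0<\gamma<2$ there are $T>0$, $Q>e^{\gamma T}$ and $\eta_*\in(0,1)$ with the following property. Let $0<\eta\le\eta_*$, $0<\delta\le\eta^L$, and let $y_0\in\cP$ satisfy $\|y_0+\delta q\|\le\delta\eta$. Then there is a force $G$ on $[0,T]$ with $\|G\|_{L^\infty}\le2\delta^\kappa$ such that
\[
\|y(T)+\delta'q\|\le\delta'\eta',\qquad\text{where }\ \eta'=\eta^Q,\quad\delta'=\delta\,(\eta'/\eta)^L .
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
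Let first $y_0\ne0$ be small. We apply Proposition \ref{prop:cool} with $\eta=\eta_*$. The resulting $\delta\le C\|y_0\|$ satisfies $\delta\le\eta_*^L$. Proposition \ref{prop:cycle} preserves the ratio $\delta/\eta^L$, so it can be applied repeatedly. After $n$ applications the parameters are $\eta_*^{Q^n}$ and $\delta\eta_*^{L(Q^n-1)}$. For $t-T_0\in[nT,(n+1)T)$, Lemma \ref{lem:lin} therefore gives
\[
\|y(t)\|+\|G(t)\|_{L^\infty}\le C\delta^\kappa\eta_*^{\kappa L(Q^n-1)}\le C\|y_0\|^\kappa\exp(-e^{\gamma t}),
\]
where we used $Q>e^{\gamma T}$. The final bound holds on $[0,T_0]$ as well. It carries over to $F=G-U*j$.

For general $y_0$ we first choose $G\equiv0$. By Proposition \ref{prop:wp} the state is small after a time which depends only on $K_0$, and until then $\|y\|+\|F\|_{L^\infty}\le C\|y_0\|$. If the state is zero, we keep $G\equiv0$. Otherwise we apply the first part with a slightly larger $\gamma$, which absorbs the shift in time.
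\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:echo}]
Throughout, $\eta_0$ is taken sufficiently small. We set
\[
\varrho=\delta^\kappa,\qquad\alpha=\delta^{1/2}\eta^{1/4},\qquad R=\eta^{-1/(20d)},\qquad N=\lceil\delta^{-\nu}\rceil,\qquad t_*=\tau/2,
\]
and note that $\|r_0\|_0\le\alpha^2$ and $N^{-1}\le\eta^{20}$. We shall apply Proposition \ref{prop:exp} with $T=\tau$ and $z_0=-\delta_*q+r_0$. Since $\varrho^3\le\delta^{6/5}\le\delta\eta^3$, it suffices to find admissible $G_1,G_2$ such that
\begin{equation}\label{eq:goal}
\|z_2(\tau)+\delta\eta\,q\|_\beta\le C\delta\eta^3 .
\end{equation}
The mean of $r$ then vanishes because those of $y(\tau)$, $q$ and $w$ do.

\emph{Step 1: removal of the density.} On $[0,t_*)$ let $G_1=0$ and $G_2=-\nabla\Phi$, with a potential $\Phi(x)$. Since $A\Phi=G_2\cdot v$,
\[
z_2(t_*)=-\delta_*e^{-\tau}q+h,\qquad h=e^{t_*A}(r_0+\Phi)-\Phi .
\]
By \eqref{eq:wave}, the map $\Phi\mapsto\int e^{t_*A}\Phi\,\mu\dd v$ is a Fourier multiplier $e^{-c|k|^2}$ with $c>0$. As $r_0$ has mean zero, there is a unique $\Phi$ of mean zero for which $\rho_{\mu h}\equiv0$. By Lemma \ref{lem:smooth}(ii), $\Phi$ and $h$ are bounded by $C_l\alpha^2$ in $C_b^l$, for every $l$. The same is then true of the vector fields
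\[
B=\int_0^\infty e^{-t}e^{-tR_0}\nabla_vh\dd t,\qquad B_m(x,v)=\int_0^1(\partial_{v_m}B)(x,tv)\dd t,\quad m=1,\dots,d.
\]
From $\nabla_ve^{-tR_0}=e^{-t}e^{-tR_0}\nabla_v$ and $\rho_{\mu h}=0$ we obtain
\begin{equation}\label{eq:B}
h=\nabla_v^*\cdot B,\qquad B(x,v)=B(x,0)+\sum_{m=1}^dv_mB_m(x,v).
\end{equation}

\emph{Step 2: Fourier expansion in $v$.} Let $p=2d+1$ and $\omega=1/(pR)$. Let $\chi$ be a smooth cutoff which equals $1$ for $|v|\le1$ and $0$ for $|v|\ge2$. We expand $-e^{i\omega mv_1}\chi(v/R)B_m(x,v)$ on $[-\pi R,\pi R]^d$ in the functions $e^{-ik\cdot v/R}$, $k\in\Z^d$. The coefficients are bounded in $C^l(\T^d)$ by $C_{l,l'}\alpha^2(1+|k|/R)^{-l'}$, for all $l,l'$. We retain those with $|k|\le R^2$. The others sum to at most $C_{l'}\alpha^2R^{2d-l'}$ if $l'>d$.

We label the retained coefficients $c_n(x)\in\mathbb C^d$ by $n=pk+m\mathbf e_1$ and call the set of labels $\Lambda$. A label determines $m=m(n)$ and $k$. The sets $\Lambda$, $-\Lambda$ and $p\Z^d$ are pairwise disjoint. Moreover $|n|\le CR^2$ on $\Lambda$, and $|\Lambda|\le CR^{2d}=C\eta^{-1/10}$. The error
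\begin{equation}\label{eq:E}
E=B-B(x,0)+\operatorname{Re}\sum_{n\in\Lambda}c_n(x)\,v_{m(n)}\,e^{-i\omega n\cdot v}
\end{equation}
is at most $C_{l'}\alpha^2R^{2d-l'}|v|$ for $|v|\le R$, and at most $C\alpha^2|\Lambda||v|$ everywhere. Since $l'$ is arbitrary and $\mu_\beta$ is Gaussian, $\|E\|_\beta\le C\delta\eta^3$.

\emph{Step 3: the pulses.} Put
\[
\Theta=\delta_*e^{-\tau}-\delta\eta e^{\tau},\qquad
\Sigma(x)=\sum_{n\in\Lambda}\Big(\frac{\alpha^2}4\,\mathbf e_{m(n)}\otimes\mathbf e_{m(n)}+\frac1{\alpha^2}\operatorname{Re}\,c_n\otimes\overline{c_n}\Big).
\]
Here $\Theta$ is the part of the margin to be spent, and $\Sigma$ is the heating that accompanies the echo. We have $\frac13\delta\eta^{1/4}\le\Theta\le\delta$ and $\|\Sigma\|_{C^l}\le C_l\delta\eta^{2/5}$. Hence the symmetric matrix $\Theta I-\Sigma$ is at least $\frac12\Theta I$, and its square root $\sigma(x)$ satisfies $\|\sigma\|_{C^l}\le C_l\delta^{1/2}$. This is where the cold margin is needed. For $\xi\in\T^d$ define
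\begin{align*}
\Gamma_1(\xi)&=\alpha\sum_{n\in\Lambda}\mathbf e_{m(n)}\cos(n\cdot\xi),\\
\Gamma_2(x,\xi)&=\frac2\alpha\operatorname{Re}\sum_{n\in\Lambda}c_n(x)e^{-in\cdot\xi}+2\sum_{m=1}^d\sigma(x)\mathbf e_m\cos(mp\,\xi_1),
\end{align*}
and let $g_1(x)=\Gamma_1(Nx)$ and $g_2(x)=\Gamma_2(x,Nx)$. All frequencies in $\xi$ are nonzero. Since $\alpha|\Lambda|\le C\delta^{1/2}$, the $C^l$ norms of the amplitudes sum to at most $C_l\delta^{1/2}$. Thus, for $g\in\{g_1,g_2\}$,
\begin{equation}\label{eq:g}
\|g\|_{L^\infty}\le C\delta^{1/2},\qquad\|\nabla g\|_{L^\infty}\le C\delta^{1/2}NR^2,\qquad\|g\|_{H^{-l}}\le C_l\delta^{1/2}N^{-l}.
\end{equation}
The pulses have length $\vartheta=N^{-2}$ and delay $s=\omega/N>\vartheta$. With $I_1=[t_*,t_*+\vartheta)$ and $I_2=I_1+s$ we set, for $t\ge t_*$,
\[
G_1=\vartheta^{-1}\big(\mathbf 1_{I_1}g_1+\mathbf 1_{I_2}g_2\big),\qquad G_2=-\vartheta^{-1}\mathbf 1_{I_1}B(x,0).
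\]
Then $|G_1|\le C\delta^{1/2-2\nu}\le\varrho$ and $|G_2|\le C\delta^{1-2\nu}\le\varrho^2$ on $[0,\tau]$. If $l$ is fixed with $\nu(l-2)\ge2$, then also $\|G_1\|_{H^{-l}}\le\varrho^3$. The pulses end before $\frac34\tau$, and $\|z_0\|_\beta+\|w_0\|\le C\delta\le\varrho^2$. So Proposition \ref{prop:exp} applies.

\emph{Step 4: the echo.} By \eqref{eq:prob}, for $0\le t\le1$,
\[
\big|e^{tA}(g\cdot v)-g(x-tv)\cdot v\big|\le C(1+|v|^2)\big(t^{1/2}\|g\|_{L^\infty}+t^{3/2}\|\nabla g\|_{L^\infty}\big).
\]
The time between two instants of $I_1\cup I_2$ is at most $2/N$, and it differs from $0$ or from $s$ by at most $\vartheta$. By \eqref{eq:g}, up to a pointwise error $C(1+|v|^2)\delta^{1/2}R^2N^{-1/2}$, we therefore have
\[
z_1(t)=\begin{cases}\vartheta^{-1}(t-t_*)\,g_1\cdot v,&t\in I_1,\\[.5ex]
g_1(x-sv)\cdot v+\vartheta^{-1}(t-t_*-s)\,g_2\cdot v,&t\in I_2.\end{cases}
\]
We insert this into the formula for $z_2$. By Lemma \ref{lem:smooth}(i), the map $t\mapsto e^{(\tau-t)A}\nabla_v^*$ is bounded and Lipschitz continuous on $[t_*,\frac34\tau]$ in the operator norm of $Y_\beta$. It follows that, up to an error $C\delta R^2N^{-1/2}\le C\delta\eta^3$ in $Y_\beta$,
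\begin{equation}\label{eq:z2}
z_2(\tau)=e^{t_*A}\Big[-\delta_*e^{-\tau}q+\nabla_v^*\cdot\big(B-B(x,0)+\Xi(x,Nx,v)\big)\Big],
\end{equation}
where we used \eqref{eq:B} and $Ns=\omega$, and where
\[
\Xi(x,\xi,v)=\tfrac12\Gamma_1\,(\Gamma_1\cdot v)+\tfrac12\Gamma_2\,(\Gamma_2\cdot v)+\Gamma_2(x,\xi)\,\big(\Gamma_1(\xi-\omega v)\cdot v\big).
\]
Because $\Lambda$, $-\Lambda$ and $p\Z^d$ are disjoint, the average of $\Xi$ over $\xi$ is
\[
\overline\Xi=(\Sigma+\sigma^2)v+\operatorname{Re}\sum_{n\in\Lambda}c_n\,v_{m(n)}e^{-i\omega n\cdot v}=\Theta v+E-B+B(x,0).
\]
The difference $\Xi(x,Nx,v)-\overline\Xi$ is a sum of terms $c(x,v)e^{iNn\cdot x}$ with $n\ne0$, and the norms $\|c(\cdot,v)\|_{C^1}$ sum to at most $C\delta|v|$. Its norm in $H^{-1}(\T^d)$ is thus at most $C\delta|v|/N$. By Lemma \ref{lem:smooth}(i) it contributes at most $C\delta/N$ to \eqref{eq:z2}. What remains is
\[
e^{t_*A}\big[(\Theta-\delta_*e^{-\tau})q+\nabla_v^*\cdot E\big]=-\delta\eta\,q+e^{t_*A}\nabla_v^*\cdot E .
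\]
Together with the bound for \eqref{eq:E}, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cycle}]
Fix $\gamma'\in(\gamma,2)$. For large $T_1$ let
\[
T=T_1+1,\qquad\beta=\frac2{1+e^{\gamma'T_1}},\qquad P=\frac1{3\beta},\qquad Q=\Big(1+\frac1L\Big)^J,
\]
where $J$ is the largest integer with $(L+1)Q\le P$. Then $Q\ge e^{\gamma'T_1}/(12(L+1))$. As $L$ does not depend on $T_1$, we can fix $T_1$ such that $J\ge1$ and $Q>e^{\gamma T}$. The constants below depend on these choices, and $\eta_*$ is chosen last.

On $[0,T_1]$ we take $G=0$. Then $|a-1|\le C\delta$, so that $\frac{\gamma'}2\le a\le2$. The function $r=y+\delta e^{-2t}q$ has mean zero and solves
\[
\partial_tr+v\cdot\nabla_xr+aR_0r=2\delta e^{-2t}(a-1)q .
\]
Lemma \ref{lem:tail}(i) gives $\|r(T_1)\|_\beta\le C(\delta\eta+\delta^2)\le C\delta\eta$. By Lemma \ref{lem:tail}(ii) with $K=\eta^{-1/3}$,
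\[
y(T_1)=-\delta e^{-2T_1}q+r_0+w_0,\qquad\|r_0\|_0\le C\delta\eta^{2/3}\le\delta\eta^{1/2},\qquad\|w_0\|\le C\delta\eta^P .
\]

For $0\le k\le J$ put $\eta_k=\eta^{(1+1/L)^k}$ and $\delta_k=\delta(\eta_k/\eta)^L$. Then $\delta_{k+1}=\delta_k\eta_k$, $\delta_k\le\eta_k^L$ and $(\delta_J,\eta_J)=(\delta',\eta')$. By the choice of $J$,
\begin{equation}\label{eq:junk}
\delta\eta^P\le\eta^L\,\delta'\eta' .
\end{equation}
We apply Proposition \ref{prop:echo} with $\tau=1/J$ and the parameters $(\delta_k,\eta_k)$, for $k=0,\dots,J-1$. The hypotheses hold for $k=0$ with $\delta_*=\delta e^{-2T_1}$. Step $k$ ends at a state $-\delta_{k+1}q+r+w$ with $\|r\|_\beta\le C\delta_k\eta_k^3$ and $\|w\|\le C\|w_k\|$. We split $r$ by Lemma \ref{lem:tail}(ii) with $K=\eta_k^{-1/3}$ and add the second part to $w$. The state takes the form $-\delta_{k+1}q+r_{k+1}+w_{k+1}$, where
\[
\|r_{k+1}\|_0\le C\delta_{k+1}\eta_k^{5/3}\le\tfrac12\delta_{k+1}\eta_{k+1},\qquad\|w_{k+1}\|\le C\|w_k\|+C\delta\eta^P .
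\]
Since $J$ is fixed, \eqref{eq:junk} gives $\|w_{k+1}\|\le C\delta\eta^P\le\frac12\delta'\eta'$. Hence the hypotheses of the next step hold with $\delta_*=\delta_{k+1}$. For $k=J-1$ we obtain the assertion.
\end{proof}

\section{Limits of stabilization}\label{sec:limit}

We now show that neither exponent in Theorem \ref{thm:stab} can be increased beyond its threshold. For the first one we assume that there are $C,b_0>0$ and a sign $\iota\in\{1,-1\}$ such that
\begin{equation}\label{eq:tails}
(f_0/\mu)^\iota\le Ce^{-b_0|v|^2}.
\end{equation}
With $\iota=1$ this covers all bounded densities of compact support, and hence a dense subset of $\cP$. It also covers all Maxwellians with temperature in $(0,1)\cup(1,2)$.

\begin{theorem}\label{thm:limit}
Let \eqref{eq:U} hold, let $y_0\in\cP$ satisfy \eqref{eq:tails}, and let $F\in L^\infty((0,\infty)\times\T^d)^d$. Then
\[
\limsup_{t\to\infty}\ \exp(e^{\gamma t})\,\|f(t)-\mu\|_{L^1}=\infty\qquad\text{for every }\gamma>2 .
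\]
\end{theorem}

Since $\|f-\mu\|_{L^1}\le\|y\|$, the same holds for the norm used in Theorem \ref{thm:stab}.

\begin{proposition}\label{prop:temp}
Let $y_0\in\cP$, let $F$ be bounded, and assume that $\liminf_{t\to\infty}e^{2t}\|y(t)\|=0$. Then, with $C$ depending only on $d$ and $U$,
\[
|\langle y_0,q\rangle|\le C\int_0^\infty e^{2t}\big(\|y\|^2+\|F\|_{L^2}^2\big)\dd t .
\]
In particular, if $\lambda>2$ and an estimate $\|y(t)\|+\|F(t)\|_{L^\infty}\le C'\|y_0\|^\kappa e^{-\lambda t}$ can be achieved for all small $y_0\in\cP$, then $\kappa\le\frac12$.
\end{proposition}

\begin{proof}
Testing \eqref{eq:y} with $q$ gives
\[
\tfrac{\mathrm d}{\mathrm dt}\langle y,q\rangle+2\langle y,q\rangle=-2\langle(a-1)y,q\rangle+2\int G\cdot j\dd x .
\]
The right hand side is bounded in modulus by $C(\|y\|^2+\|F\|_{L^2}^2)$. We multiply by $e^{2t}$ and integrate. For the last assertion take $y_0=sq$ with $s\downarrow0$.
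\end{proof}

The idea behind Theorem \ref{thm:limit} is that a force which leaves the bulk almost undisturbed is small in a weak sense. Such a force cannot repair the tail at the velocity $Ke^t$ before this velocity becomes visible at the assumed accuracy.

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Suppose that $\|f(t)-\mu\|_{L^1}\le C\exp(-e^{\gamma t})$ for some $\gamma>2$. Interpolation with the fourth moment bound of Proposition \ref{prop:wp} gives
\begin{equation}\label{eq:eps}
\iint(1+|v|^2)\,|f-\mu|\dd x\dd v\le C\exp(-\tfrac13e^{\gamma t}).
\end{equation}
In particular $|G|\le M$ for some $M$ and all times. Below, $K$ is a large parameter, and no constant depends on it.

\emph{Step 1: a majorant.} The function $H=f/\mu$ solves the equation
\begin{equation}\label{eq:u}
\partial_tu+v\cdot\nabla_xu+aR_0u=G\cdot(\iota v-\nabla_v)u
\end{equation}
with $1$ in place of $\iota$. We may assume $b_0\le\frac18$. Let
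\[
\bar u=\exp\big(m(t)-b(t)|v|^2\big),\qquad b(t)=b_0e^{-(3\max U+1)t},\qquad\dot m=M^2/b,
\]
with $m(0)$ so large that $H(0)^\iota\le\bar u(0)$. We have $-aR_0\bar u\le3(\max U)\,b|v|^2\bar u$, and $|G\cdot(\iota v-\nabla_v)\bar u|\le2M|v|\bar u\le(b|v|^2+M^2/b)\bar u$. So $\bar u$ is a supersolution of \eqref{eq:u}. By Lemma \ref{lem:lin}, the solution $u$ of \eqref{eq:u} with $u(0)=\bar u(0)$ belongs to $\cX_{1/2}$ on bounded intervals and satisfies $0\le u\le\bar u$.

We claim that $H^\iota\le u$. For $\iota=1$ this is Lemma \ref{lem:lin} again. For $\iota=-1$, the same calculation shows that $1/\bar u$ is a subsolution of the equation for $H$. Hence $H\ge e^{-m}$. The chain rule \eqref{eq:chain} then applies to $z=(1/H-u)_+$. Dropping the nonpositive term $-2\iint azH^{-3}|\nabla_vH|^2\mu$, we find
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|z\|^2+(\min U)\|\nabla_vz\|^2\le C\|z\|\,\|z\|_V .
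\]
Since $z(0)=0$, it follows that $z=0$.

\emph{Step 2: a moving frame in velocity.} Define $t_0$ by $e^{\gamma t_0}=(\log K)^2$. Let $t_1$ be the smallest element of $t_0+\mathbb N$ with $e^{(\gamma-2)t_1}\ge4K^2$. Then $t_1\le C\log K$. Put
\[
\lambda(t)=Ke^t\mathbf e_1,\qquad\bar\lambda=|\lambda(t_1)|\in[K,K^C],\qquad N=\bar\lambda^9 .
\]
For $t\ge t_0$ the right hand side of \eqref{eq:eps} is smaller than any fixed negative power of $K$, once $K$ is large. Let $\phi\ge0$ be an even mollifier on $\T^d$ at the scale $N^{-2}$, and let $\tilde\jmath=\phi*j$. Testing \eqref{eq:y} with $v$ yields
\[
G-\partial_tj=\nabla_x\cdot\int v\otimes v\,(f-\mu)\dd v+aj-G\,(\rho_f-1).
\]
By \eqref{eq:eps}, the functions $\phi*G-\partial_t\tilde\jmath$, $\tilde\jmath$, $\nabla_x\tilde\jmath$ and $a-1$ are therefore also smaller than any fixed negative power of $K$, uniformly on $[t_0,t_1]\times\T^d$. Consider
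\[
h(t,x,v)=e^{-\iota\lambda(t)\cdot\tilde\jmath(t,x)}\,u(t,x,v+\lambda(t)).
\]
It belongs to $\cX$ because $u\in\cX_{1/2}$. Since $\dot\lambda=\lambda$, it solves
\begin{equation}\label{eq:h}
\partial_th+(v+\lambda)\cdot\nabla_xh+aR_0h=G\cdot(\iota v-\nabla_v)h+(1-a)\lambda\cdot\nabla_vh+\iota(W_0+W_1)h,
\end{equation}
where
\[
W_0=\lambda\cdot(G-\phi*G),\qquad W_1=\lambda\cdot(\phi*G-\partial_t\tilde\jmath-\tilde\jmath)-(v+\lambda)\cdot\nabla_x(\lambda\cdot\tilde\jmath).
\]
On $[t_0,t_1]$ and for large $K$ we have $|(1-a)\lambda|\le1$, $|W_1|\le1+|v|$, $|\lambda\cdot\tilde\jmath|\le1$ and $|W_0|\le2M\bar\lambda$.

\emph{Step 3: growth of $h$.} Let $I=[t,t+1]\subset[t_0,t_1]$, and take all space-time norms over $I$. The energy estimate for \eqref{eq:h} and Gronwall's inequality give
\begin{equation}\label{eq:en}
\tn{h}^2\le C\|h(t)\|^2+C\int_I|\langle W_0h,h\rangle|\dd t' .
\end{equation}
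Moving the mollifier from $G$ to $h^2$, we obtain
\[
|\langle W_0h,h\rangle|\le2M\bar\lambda\,\|h\|\sup_{|\xi|\le N^{-2}}\|h(\cdot+\xi,\cdot)-h\|\le C\bar\lambda\,\|h\|\big(N^{-1}\|h\|+\|\Pi_Nh\|\big).
\]
Equation \eqref{eq:h} has the form required in Lemma \ref{lem:high}, with $\|g\|_{L^2(I;V')}\le C\bar\lambda\tn{h}$. The last term of \eqref{eq:en} is therefore at most $C\bar\lambda^2N^{-1/4}\tn{h}^2=C\bar\lambda^{-1/4}\tn{h}^2$, and it can be absorbed. Thus $\|h(t+1)\|\le C\|h(t)\|$, and $\|h(t_1)\|\le K^C\|h(t_0)\|$.

\emph{Step 4: contradiction.} Both $m(t_0)$ and $1/b(t_0)$ are bounded by $(\log K)^C$. From $u\le\bar u$ we get
\[
\|h(t_0)\|\le C\exp\big(m(t_0)-\tfrac12b(t_0)K^2\big).
\]
Hence $\|h(t_1)\|\to0$ as $K\to\infty$. Let $D=\T^d\times\{|v-\lambda(t_1)|\le1\}$. By Step 1, $\iint_DH(t_1)^\iota\dd x\dd v\to0$. On the other hand, $\frac12(\bar\lambda+1)^2\le2K^2e^{2t_1}\le\frac12e^{\gamma t_1}$, so that
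\[
\iint_D|H(t_1)-1|\dd x\dd v\le Ce^{(\bar\lambda+1)^2/2}\exp(-e^{\gamma t_1})\to0 .
\]
This is impossible, because $H^\iota+|H-1|\ge1$ and the measure of $D$ does not depend on $K$.
\end{proof}

\section{An optimal control problem}\label{sec:ocp}

A decay rate can be imposed through a weight in an infinite-horizon cost. For $\gamma,M>0$ and $y_0\in\cP$ we consider
\begin{equation}\label{eq:ocp}
\mathcal V(y_0)=\inf_{F\in\mathcal U_{\mathrm{ad}}}\ \frac12\int_0^\infty\exp(2e^{\gamma t})\big(\|y(t)\|^2+\|F(t)\|_{L^2}^2\big)\dd t,
\end{equation}
where $y$ solves \eqref{eq:y} and $\mathcal U_{\mathrm{ad}}=\{F\in L^\infty((0,\infty)\times\T^d)^d\mid|F|\le M\text{ a.e.}\}$.

\begin{theorem}\label{thm:ocp}
Let \eqref{eq:U} hold.
\begin{enumerate}
\item[(i)] Let $\gamma<2$ and $0<\kappa<\frac12$. There are $c,C>0$ such that, for all sufficiently small $y_0\in\cP$, problem \eqref{eq:ocp} has an optimal control and
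\[
c\,|\langle y_0,q\rangle|\le\mathcal V(y_0)\le C\|y_0\|^{2\kappa}.
\]
\item[(ii)] If $\gamma>2$ and $y_0\in\cP$ satisfies \eqref{eq:tails}, then $\mathcal V(y_0)=\infty$ for every $M$.
\end{enumerate}
\end{theorem}

The lower bound in (i) shows that $\mathcal V$ is not of quadratic order at the equilibrium. Hence it cannot be approximated there by the solution of a Riccati equation.

\begin{proof}
(i) Theorem \ref{thm:stab}, applied with an exponent in $(\gamma,2)$, provides an admissible control and the upper bound. The lower bound follows from Proposition \ref{prop:temp}.

Let $F_n$ be a minimizing sequence with $F_n\stackrel{*}{\rightharpoonup}F\in\mathcal U_{\mathrm{ad}}$, and fix $T\in\mathbb N$. By the moment bound in the proof of Proposition \ref{prop:wp} and by Lemma \ref{lem:lin}, the forces $G_n$ are bounded in $L^\infty$ and the states $y_n$ are bounded in $\cX$. Thus $(\partial_t-A)y_n$ is bounded in $L^2(0,T;V')$. The high Fourier modes of $y_n$ are uniformly small in $L^2(0,T;Y)$ by Lemma \ref{lem:high}. The same holds for the high Hermite modes, by the bound in $L^2(0,T;V)$. Each of the remaining finitely many coefficients is bounded in $H^1(0,T)$. Along a diagonal subsequence we therefore have $y_n\to y$ in $L^2(0,T;Y)$ and $y_n\rightharpoonup y$ in $L^2(0,T;V)$, for every $T$. Then $a_n\to a$ in $L^2(0,T;L^\infty)$ and $G_n\stackrel{*}{\rightharpoonup}F+U*j$. We can pass to the limit in the weak form of \eqref{eq:y}, so that $y$ is the state associated with $F$. By weak lower semicontinuity, $F$ is optimal.

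(ii) Suppose that some $F\in\mathcal U_{\mathrm{ad}}$ has finite cost. Then $G$ is bounded in $L^2(t-1,t;L^\infty)$, uniformly in $t\ge1$. The norms of $y$ and of $G\cdot v$ in $L^2(t-1,t;Y)$ are at most $C\exp(-e^{\gamma(t-1)})$. Lemma \ref{lem:lin}, started at a point of $[t-1,t]$ where $\|y\|$ is minimal, gives the same bound for $\|y(t)\|$. This contradicts Theorem \ref{thm:limit} for any exponent in $(2,\gamma)$.
\end{proof}

\section{Conclusion}

On the torus, and for smooth positive communication rates, bounded forces which do not depend on the velocity stabilize the kinetic flocking equation at the rate $\exp(-e^{\gamma t})$ for every $\gamma<2$ and all data in $\cP$. For data satisfying \eqref{eq:tails} they cannot do so for any $\gamma>2$. The acceleration is a second order effect, and the limit is set by the velocity tails.

Apart from the endpoints $\gamma=2$ and $\kappa=\frac12$, several questions are left open. The controls constructed here use ever finer spatial scales, and we do not know the best rate for a single shape function as in \cite{BreK25}, or for forces supported in a subdomain. Theorem \ref{thm:limit} applies to both classes as long as the force is bounded. It would be useful to realize the iteration by a time-varying feedback law, which by Proposition \ref{prop:temp} cannot obey estimates that are linear in the initial state. Finally, on the whole space the first pulse of the echo is not square integrable, so that a different construction is needed there.

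\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
We project \eqref{eq:lin} onto the Fourier modes $|k|<N$. On this subspace $v\cdot\nabla_x$ is skew-symmetric and bounded from $V_\beta$ to $Y_\beta$, so that the projected problem is a standard variational evolution equation. The terms containing $b$ and $c$, tested with $y$, are bounded by $C(\|b(t)\|_{L^\infty}+\|c(t)\|_{L^\infty})\|y\|_\beta\|y\|_{V_\beta}$. With \eqref{eq:form} and Gronwall's inequality we obtain the stated estimate uniformly in $N$. A weak limit solves \eqref{eq:lin}.

Now let $y\in L^2(0,T;V_\beta)$ satisfy $(\partial_t+v\cdot\nabla_x)y\in L^2(0,T;V_\beta')$. Mollification in $x$ commutes with the transport operator, and the mollified functions have time derivatives in $L^2(0,T;V_\beta')$. The usual energy identity, applied to their differences, shows that they converge in $C([0,T];Y_\beta)$. In the limit we obtain
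\begin{equation}\label{eq:chain}
\frac{\mathrm d}{\mathrm dt}\iint\Psi(y)\,\mu_\beta\dd x\dd v=\big\langle(\partial_t+v\cdot\nabla_x)y,\nabla\Psi(y)\big\rangle_{V_\beta',V_\beta}.
\end{equation}
Here $y$ may be vector valued, and $\nabla\Psi$ has to be Lipschitz continuous on a closed convex set containing the values of $y$. The choice $\Psi(y)=y^2$ gives uniqueness, and $\Psi(y)=\min(y,0)^2$ gives positivity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:wp}]
Let $F$ be prescribed. Consider the pairs $(a,G)$ with $\min U\le a\le\max U$ and $|G-F|\le M$, with the distance of $L^\infty\times L^2(0,T;L^\infty)$. For such a pair, Lemma \ref{lem:lin} provides a solution $y$ of the first line of \eqref{eq:y}. It takes values in $\cP$, since $1+y$ solves the homogeneous equation, which preserves positivity and the mean. Define
\[
\tilde a=1+U*\rho_{\mu y},\qquad\tilde G=F+U*j .
\]
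If $T\le1$ and $M^2T\le1$, then $\tn{y}$ is bounded independently of $M$. So for large $M$ and small $T$ the new pair belongs to the same set. For two pairs, Lemma \ref{lem:lin} gives
\[
\tn{y_1-y_2}\le C\big(\|a_1-a_2\|_{L^\infty}+\|G_1-G_2\|_{L^2(0,T;L^\infty)}\big).
\]
Since $\partial_t\tilde a=-\nabla_x\cdot(U*j)$, the distance of the images is at most $C\sqrt T\tn{y_1-y_2}$. This yields local existence and uniqueness.

For $M_4=\iint(1+|v|^2)^2f\dd x\dd v$ we have $|U*j|\le CM_4^{1/4}$, and hence $\dot M_4\le C(1+\|F\|_{L^\infty})M_4$. This proves the moment bound. It also shows that $G$, and by Lemma \ref{lem:lin} also $\|y\|$, remains bounded on bounded intervals. So the solution is global. If $G$ is prescribed, the same argument applies with $\tilde G=G$.

Finally let $G\equiv0$. Then $\|y\|$ is nonincreasing and
\[
2(\min U)\int_0^1\|\nabla_vy\|^2\dd t\le\|y_0\|^2-\|y(1)\|^2 .
\]
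On functions of mean zero, $e^{A}$ has norm at most $\theta=\max(e^{-1},e^{-\varsigma(1)})<1$, by Lemma \ref{lem:smooth}(iii) and the spectral gap of $R_0$. Since $(\partial_t-A)y=(1-a)R_0y$ and $\|(1-a)R_0y\|_{V'}\le C\|\nabla_vy\|$, we find
\[
\|y(1)\|\le\theta\|y_0\|+C\big(\|y_0\|^2-\|y(1)\|^2\big)^{1/2}.
\]
This forces $\|y(1)\|\le\theta'\|y_0\|$ with a constant $\theta'<1$, and iteration gives the decay.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cool}]
Let $T_0\ge2$ and $K\ge1$ be fixed later, and put $\zeta=K\|y_0\|$, $\varrho=\zeta^\kappa$ and $N=\lceil\zeta^{-\nu}\rceil$. Choose a real $\varphi\in C_0^\infty(0,1)$, $\varphi\ne0$, and set
\[
\Phi(t,x)=\zeta^{1/2}\varphi(t)\sum_{m=1}^d\cos(Nx_m),\qquad G=G_1=-\nabla_x\Phi .
\]
For small $\zeta$ and large $l$, Proposition \ref{prop:exp} applies on $[0,T_0]$ with $\beta=1$, $z_0=y_0$ and $w_0=0$. Since $3\kappa>1$, it gives $y(T_0)=z_2(T_0)+o(\zeta)$ as $\zeta\to0$.

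Because $A\Phi=G\cdot v$, we have $z_1(t)=-\Phi(t)+\int_0^te^{sA}\partial_t\Phi(t-s)\dd s$. By \eqref{eq:wave},
\[
e^{sA}\cos(Nx_m)=\psi_N(s)\cos(Nx_m-k_sv_m),
\]
where $k_s=N(1-e^{-s})$ and $e^{-N^2s^3}\le\psi_N(s)\le1$. The average over $x$ of the $m$-th component of $Gz_1$ is therefore
\[
\frac{\zeta N}2\,\varphi(t)\int_0^t\varphi'(t-s)\,\psi_N(s)\sin(k_sv_m)\dd s .
\]
The rest of $Gz_1$ is bounded by $C\zeta N$ and has spatial frequencies of modulus at least $N$. By Lemma \ref{lem:smooth} it contributes $o(\zeta)$ to $z_2(T_0)$. Consequently
\[
y(T_0)=e^{T_0A}y_0+\zeta\,e^{-(T_0-2)R_0}\sum_{m=1}^dZ_N(v_m)+o(\zeta),
\]
where, in one velocity variable,
\[
Z_N(v)=\frac N2\int_0^1\!\!\int_0^t\varphi(t)\varphi'(t-s)\,\psi_N(s)\,e^{-(2-t)R_0}\partial_v^*\sin(k_sv)\dd s\dd t .
\]
For $t'\ge1$ and $k\ge0$, the function
\[
e^{-t'R_0}\partial_v^*\sin(kv)=e^{-t'}e^{-k^2(1-e^{-2t'})/2}\,\partial_v^*\sin(ke^{-t'}v)
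\]
has norm at most $C(1+k)e^{-k^2/3}$. Since $Ns/2\le k_s\le Ns$ on $[0,1]$, the norms $\|Z_N\|$ are bounded uniformly in $N$. The function $Z_N$ is even and has mean zero. Its Hermite expansion thus consists of a term $b_N(v^2-1)$ and of terms of degree at least four. The inner product of $\partial_v^*\sin(kv)$ with $v^2-1$ is $2ke^{-k^2/2}$, and $\|v^2-1\|^2=2$. Hence
\[
b_N=\frac12\int_0^1e^{2t-4}\varphi(t)\int_0^t\varphi'(t-s)\,\psi_N(s)\,k_se^{-k_s^2/2}\,N\dd s\dd t .
\]
After the substitution $s=k/N$, dominated convergence gives
\[
\lim_{N\to\infty}b_N=\frac12\int_0^1e^{2t-4}\varphi\varphi'\dd t=-\frac12\int_0^1e^{2t-4}\varphi^2\dd t<0 .
\]
Let $\delta=-b_N\zeta e^{-2(T_0-2)}$. For small $\zeta$ it lies between two fixed positive multiples of $\zeta e^{-2T_0}$. Moreover,
\[
\|y(T_0)+\delta q\|\le\zeta/K+C\zeta e^{-4T_0}+o(\zeta),
\]
with $C$ independent of $T_0$ and $K$. We choose first $T_0$ large, then $K$ large, and finally $\|y_0\|$ small. The right hand side is then at most $\delta\eta$.
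\end{proof}

\end{document}
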